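# A Threshold for the Existence of Regularization Methods in Conductivity Identification from Interior Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper is concerned with the identification of a conductivity $a\le q\le b$ in dimension $d\ge2$ from $m$ states, which are observed through a compact operator, e.g., in $L^2$. We assume that the sources are smooth and that, for one smooth conductivity, the gradients of the states have maximal rank almost everywhere. It is shown that for $m<d$ every reconstruction method that converges for smooth conductivities has an asymptotic squared $L^2$-error of at least $\int(q-a)(b-q)\,dx$ for a residual set of continuous conductivities $q$. Hence no regularization method and no consistent estimator exists for the class of continuous conductivities. This includes a planar problem whose parameter-to-output map is injective.

For injective observation operators we analyze a convex two-step method. At every identifiable conductivity its error obeys the same bound from above, and it converges if the gradients span $\mathbb R^d$ almost everywhere. For homogeneous Dirichlet conditions it follows that the identifiable conductivities with gradients of maximal rank admit a regularization method if and only if $m\ge d$.

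**Keywords:** Parameter Identification, Regularizability, Interior Data, Homogenization, Baire Category.

**AMS Subject Classification (2020):** 35R30, 65N21, 65J20, 35B27

## 1 Introduction

The identification of the conductivity in an elliptic equation from distributed measurements of the state is a standard model for nonlinear inverse problems (cf. e.g. [1, 6, 24]). Since it is *ill-posed*, it is solved by regularization methods. The basic requirement on such a method is that the reconstruction converges to the exact parameter as the noise level tends to zero.

Burger and Mühlhuber [7] prove a convergence result of this kind for a Galerkin version of their Levenberg-Marquardt SQP-method (LMSQP), in a Hilbert space setting and under conditions on the nonlinearity. In their Example 7.2 they apply the method to a conductivity $q\in L^\infty(\Omega)$, with a state observation in $L^2(\Omega)$ and piecewise constant reconstructions. This natural formulation is not covered by their theory. Other convergence results also use additional information, such as Sobolev regularity or bounded variation of the parameter (cf. [8, 17, 27]), noise that is small in $H^1$ (cf. [15]), or higher regularity of the state (cf. [16]). Murat's examples [23] show that the parameter-to-output map is not weakly closed. This explains why the usual proofs fail, but it leaves open whether a different proof or a different method could succeed. The aim of this paper is to decide this question for all methods at once.

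We use the following setup. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, let $0<a<b$, and set

$$Q_{ad}:=\{q\in L^\infty(\Omega)\mid a\le q\le b\},\qquad C_{ad}:=Q_{ad}\cap C(\overline\Omega).$$

We equip $Q_{ad}$ with the $L^2$-norm, denoted by $\|\cdot\|$, and $C_{ad}$ with the maximum norm. The state $u(q)=(u_1,\dots,u_m)\in X:=H^1(\Omega)^m$ consists of the weak solutions of

$$-\operatorname{div}(q\nabla u_i)=f_i\quad\text{in }\Omega,\qquad i=1,\dots,m, \tag{1.1}$$

where $f_i\in L^2(\Omega)\cap C^\infty(\Omega)$. We impose either Dirichlet conditions $u_i=g_i\in H^{1/2}(\partial\Omega)$, or compatible Neumann conditions $q\partial_\nu u_i=j_i\in H^{-1/2}(\partial\Omega)$ together with $\int_\Omega u_i\,dx=0$. The exact data are

$$F(q):=Eu(q),$$

where $E\in\mathcal L(X,Z)$ and $Z$ is a Hilbert space. The main example is the compact embedding into $L^2(\Omega)^m$. We call $q$ *identifiable* if $u(p)=u(q)$ with $p\in Q_{ad}$ implies $p=q$.

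A *reconstruction method* is an arbitrary family of maps $R_\delta:Z\to L^2(\Omega)$, $\delta>0$. Neither continuity nor computability is required. Its asymptotic error is

$$\operatorname{err}(R,q):=\limsup_{\delta\to0}\ \sup\{\|R_\delta(z)-q\|\mid\|z-F(q)\|_Z\le\delta\},$$

and $R$ is a *regularization method* for a class of parameters if this error vanishes on the class. A property holds for *generic* $q$ if it holds on a residual subset of $Q_{ad}$ and on a residual subset of $C_{ad}$. Both spaces are complete, so these subsets are dense.

Let $Q_\infty$ be the set of $q\in C^\infty(\overline\Omega)$ with $a<q<b$ on $\overline\Omega$. The sets of *non-degenerate* parameters are

$$\mathcal N:=\{q\in Q_{ad}\mid\operatorname{rank}Du(q)=\min\{m,d\}\text{ a.e. in }\Omega\},\qquad\mathcal N_\infty:=\mathcal N\cap Q_\infty .$$

**Assumption 1.** The set $\mathcal N_\infty$ is not empty.

This assumption excludes redundant experiments. For $m=1$ it holds, e.g., if $f_1\ne0$ almost everywhere. With

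$$\omega(q):=\Big(\int_\Omega(q-a)(b-q)\,dx\Big)^{1/2},$$

our results are as follows.

1. Let $m<d$, let $E$ be compact, and let Assumption 1 hold. Then every method that converges on $\mathcal N_\infty$ satisfies $\operatorname{err}(R,q)\ge\omega(q)>0$ for generic $q$ (Theorem 4.1). An analogous statement holds for statistical estimators (Theorem 4.2).
2. Let $E$ be injective. Then there is a method with $\operatorname{err}(R,q)\le\omega(q)$ for every identifiable $q$. Its error vanishes if, in addition, $q$ is Hölder continuous, or $m\ge d$ and $q\in\mathcal N$ (Theorem 4.3).
3. Consider homogeneous Dirichlet conditions, let $E$ be compact and injective, and let Assumption 1 hold. Then generic $q$ is identifiable, and a regularization method for the identifiable elements of $\mathcal N$ exists if and only if $m\ge d$ (Theorem 5.2).

In the last setting, one experiment therefore suffices for generic uniqueness, while $d$ experiments are needed for regularization. For a planar Neumann problem, $F$ is even injective on all of $Q_{ad}$, and still no regularization method exists (Theorem 5.4).

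This obstruction is stronger than instability: every injective bounded linear operator between Hilbert spaces can be regularized, however ill-posed it is (cf. [12]). The relation between regularizability and the first Baire class is due to Vinokurov (cf. [26] and [4, Chapter 1]). Non-regularizable linear problems have been constructed in non-reflexive Banach spaces (cf. [21]). Statistical counterparts are the criterion of Le Cam and Schwartz [19] and the category argument of Freedman [13]. We are not aware of an earlier non-regularizability result for a uniquely solvable coefficient identification problem.

The main new step is Theorem 3.5. Near any $q\in\mathcal N_\infty$, it provides parameters whose states converge weakly to the state of one *fixed* smooth parameter far away from $q$. A method that recovers this distant parameter does so at a positive noise level, and it is then wrong for some parameters close to $q$.

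The paper is organized as follows: Section 2 collects properties of the state equation. Section 3 contains the construction just described, and the error bounds are derived in Section 4. In Section 5 we apply them to Dirichlet and Neumann problems, before we conclude in Section 6.

## 2 The State Equation

Let $V$ be $H^1_0(\Omega)$ in the Dirichlet case and the space of $H^1$-functions with mean value zero in the Neumann case, normed by $\|\nabla\cdot\|$. We write (1.1) as $e(u,q)=\bar f$ in $(V^*)^m$, where

$$\langle e_i(u,q),\psi\rangle:=\int_\Omega q\nabla u_i\cdot\nabla\psi\,dx$$

and $\bar f$ contains the sources and the Neumann data.

For measurable $O\subset\Omega$ we set

$$\phi(s):=(s-a)(b-s),\qquad D_O(q):=\int_O\phi(q)\,dx .$$

Since $\phi$ is quadratic, we have

$$\|p-q\|_{L^2(O)}^2=D_O(q)-D_O(p)+\int_O(a+b-2q)(p-q)\,dx. \tag{2.1}$$

The function $\omega=D_\Omega^{1/2}$ is continuous on $Q_{ad}$. We also fix a metric $d_w$ for the weak $L^2$-topology on $Q_{ad}$.

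### 2.1 Non-Degenerate Parameters

**Lemma 2.1.** *(i) The map $q\mapsto u(q)$ is continuous from $Q_{ad}$ to $X$.*

*(ii) If $q_0\in\mathcal N$ and $q_1\in Q_{ad}$, then $q_t:=(1-t)q_0+tq_1\in\mathcal N$ for almost every $t\in[0,1]$.*

*(iii) Under Assumption 1, $\mathcal N_\infty$ is dense in $C_{ad}$ and in $Q_{ad}$, and generic $q$ belongs to $\mathcal N$.*

*Proof.* Part (i) follows by dominated convergence from

$$a\|\nabla u_i(p)-\nabla u_i(q)\|\le\|(p-q)\nabla u_i(q)\|.$$

Let $\Delta_q(x)$ be the sum of the squares of the maximal minors of $Du(q)(x)$. By a Neumann series, $t\mapsto Du(q_t)$ is analytic near $[0,1]$ with values in $L^2$. Consider an interval on which its power series converges absolutely in $L^2$, including the endpoints. There the series also converges absolutely for almost every $x$, so that $t\mapsto\Delta_{q_t}(x)$ is analytic. If $q_t\in\mathcal N$ for one $t$ in the interval, then for almost every $x$ this function has isolated zeros. By Fubini's theorem, $q_t\in\mathcal N$ for almost every $t$ in the interval. A finite chain of overlapping intervals gives (ii).

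The set $Q_\infty$ is convex and dense in both spaces, so (ii) implies the density of $\mathcal N_\infty$. If $q_n\to q$ in $Q_{ad}$, then $\Delta_{q_n}\to\Delta_q$ in measure. Hence the sets $\{q\mid|\{\Delta_q=0\}|<1/k\}$ are open. They contain $\mathcal N_\infty$, and their intersection is $\mathcal N$. □

Under Assumption 1 we may therefore use the following criterion.

**(G)** If the sets $G_k$, $k\in\mathbb N$, are open in $Q_{ad}$, and every $q\in\mathcal N_\infty$ is a uniform limit of elements of $G_k\cap C_{ad}$ for each $k$, then generic $q$ belongs to $\bigcap_kG_k$.

### 2.2 Auxiliary Results

Let $\mathcal M$ be the set of measurable symmetric matrix fields with eigenvalues in $[a,b]$. We identify $q$ with $qI$ and define $u(A)$ for $A\in\mathcal M$ as in (1.1). We shall use the following known results.

**(H)** H-convergence is induced by a compact metric topology on $\mathcal M$ (cf. [2, Chapter 1]). It is implied by convergence almost everywhere. It can be checked separately on finitely many disjoint open sets that cover $\Omega$ up to a null set. For periodic $A$, the fields $A(n\,\cdot)$ H-converge to the constant matrix given by the cell problems. If $A_n$ H-converges to $A$, then $u(A_n)\rightharpoonup u(A)$ in $X$, for both types of boundary conditions.

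**(M)** For each $r\in(2,\infty)$ there is $\epsilon_0=\epsilon_0(r,d)>0$ with the following property (cf. [22]). If $B$ is a ball, $|k-1|\le\epsilon_0$ on the doubled ball $2B$, and $w\in H^1(2B)$ solves $\operatorname{div}(k\nabla w+H)=0$, then

$$\|\nabla w\|_{L^r(B)}\le C(r,B)\big(\|w\|_{H^1(2B)}+\|H\|_{L^r(2B)}\big).$$

**(B)** Let $U$ be a connected open set, $K\subset U$ compact, and $0<\gamma<1$. Then there is a linear operator $\mathcal B$, defined on the $C^\gamma$-functions $\psi$ with support in $K$ and mean value zero, such that

$$\operatorname{div}\mathcal B\psi=\psi,\qquad\|\mathcal B\psi\|_{C^{1,\gamma}}\le C\|\psi\|_{C^\gamma},$$

and $\mathcal B\psi$ is supported in a fixed compact subset of $U$. For a ball this is Bogovskiĭ's operator, which is pseudodifferential of order $-1$ (cf. [9]). In general one covers $K$ by a finite connected family of balls in $U$ and splits $\psi$ into pieces of mean value zero.

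## 3 Construction of Indistinguishable Parameters

Throughout this section we assume $m<d$ and fix $\gamma=1/8$. We first change the parameter by a large amount, while the state changes very little in $C^{1,\gamma}$. Then we reproduce the new state *exactly* by a small anisotropic perturbation of the original parameter. Finally we replace the anisotropy by scalar oscillations of small amplitude.

### 3.1 Layers Parallel to the Gradients

**Lemma 3.1.** *There is a constant $c_0=c_0(a,b,d)>0$ such that for every $q\in Q_\infty$ and every open set $O\Subset\Omega$ there are $q_h\in Q_\infty$ with $\operatorname{supp}(q_h-q)\subset O$ and, as $h\to0$,*

$$q_h\rightharpoonup q\ \text{ in }L^2(\Omega),\qquad u(q_h)\to u(q)\ \text{ in }C^{1,\gamma}_{loc}(\Omega),\qquad\|q_h-q\|^2\to c_0\int_O\phi(q)^2dx.$$

*Proof.* Let $u=u(q)$, which is smooth in $\Omega$. We set $r=8d$, take $\epsilon_0$ from (M), and define

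$$\tau:=\min\Big\{\frac1{2(b-a)},\frac{a\epsilon_0}{(b-a)^2}\Big\}.$$

Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$. Consider the cubes $T=x_T+(0,h)^d$, $x_T\in h\mathbb Z^d$, whose closure lies in $O$. Since $m<d$, there are unit vectors $n_T$ with $n_T\cdot\nabla u_i(x_T)=0$ for all $i$. We define

$$\Sigma_T(x):=\tau\phi(q(x_T))\,h^2\,\zeta\Big(\frac{x-x_T}h\Big)\sin\frac{n_T\cdot x}{h^2},\qquad\sigma_h:=\sum_Tn_T\cdot\nabla\Sigma_T,\qquad q_h:=q+\sigma_h .$$

On $T$ we have

$$\sigma_h=\tau\phi(q(x_T))\Big(\zeta\Big(\frac{x-x_T}h\Big)\cos\frac{n_T\cdot x}{h^2}+\mathcal O(h)\Big). \tag{3.1}$$

For $s\in[a,b]$, the number $\tau\phi(s)$ is bounded by $\frac12\min\{s-a,b-s\}$ and by $a\epsilon_0/4$. Hence $q_h\in Q_\infty$ and $|\sigma_h|\le a\epsilon_0/2$ for small $h$. The bounded function $\sigma_h$ is the divergence of a field of size $\mathcal O(h^2)$, and so $\sigma_h\rightharpoonup0$. The cubes exhaust $O$, and therefore (3.1) and the Riemann-Lebesgue lemma give the limit of $\|\sigma_h\|^2$, with $c_0=\frac12\tau^2\int\zeta^2dx$.

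It remains to estimate $w:=u_i(q_h)-u_i\in V$. In the following, constants are independent of $h$. Let $\xi_T:=\nabla u_i(x_T)$. The field $(n_T\cdot\nabla\Sigma_T)\xi_T-(\xi_T\cdot\nabla\Sigma_T)n_T$ is divergence-free and compactly supported. Consequently,

$$\int_\Omega(q_h\nabla w+H)\cdot\nabla\psi\,dx=0,\qquad\forall\,\psi\in V,$$

with

$$H:=\sum_T\big[(n_T\cdot\nabla\Sigma_T)(\nabla u_i-\xi_T)+(\xi_T\cdot\nabla\Sigma_T)\,n_T\big].$$

Since $\xi_T\cdot n_T=0$, the derivative in direction $\xi_T$ does not act on the sine. Thus

$$|H|\le Ch,\qquad|\nabla H|\le Ch^{-1},\qquad|\nabla q_h|\le Ch^{-2}, \tag{3.2}$$

and the energy estimate yields $\|w\|_{H^1}\le Ch$. Each $x_0\in\Omega$ is the center of a ball, independent of $h$, on which $|q_h/q(x_0)-1|\le\epsilon_0$. By (M), we obtain

$$\|\nabla w\|_{L^r(K)}\le C_Kh\qquad\text{for every compact }K\subset\Omega. \tag{3.3}$$

Now let $x$ vary in a compact set $K\subset\Omega$. On the ball $B_2=\{|y|<2\}$ we consider $W(y):=h^{-2}(w(x+h^2y)-c)$, with $c$ chosen such that $W$ has mean value zero. By (3.2), the rescaled coefficient is uniformly Lipschitz continuous, and the rescaled field $H$ has $C^1$-norm at most $Ch$. The Schauder estimate [14, Theorem 8.32], Morrey's inequality, and (3.3) on a neighborhood of $K$ give

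$$\|\nabla W\|_{C^\gamma(B_1)}\le C\big(\|\nabla W\|_{L^r(B_2)}+h\big)\le Ch^{1-2d/r}=Ch^{3/4}.$$

Hence $|\nabla w|\le Ch^{3/4}$ on $K$. Distinguishing points of distance smaller and larger than $h^2$, we conclude that

$$\|\nabla w\|_{C^\gamma(K)}\le Ch^{3/4-2\gamma}=Ch^{1/2}.$$

Together with $\|w\|\le Ch$, this proves the convergence of the states. □

By repeating this step, the parameter can be driven to the bounds $a$ and $b$. The argument follows a pattern familiar from convex integration (cf. [10]).

**Proposition 3.2.** *Let $q\in\mathcal N_\infty$ and let $O\Subset\Omega$ be open and nonempty. Then there are $p_k\in\mathcal N_\infty$ with $\operatorname{supp}(p_k-q)\subset O$ and*

$$u(p_k)\to u(q)\ \text{ in }C^{1,\gamma}_{loc}(\Omega),\qquad\|p_k-q\|^2\to D_O(q).$$

*Proof.* Let $\mathcal P:=\{p\in Q_\infty\mid\operatorname{supp}(p-q)\subset O\}$. As a metric on $\mathcal P$ we use the sum of $d_w$ and the distance of the states in the Fréchet space $C^{1,\gamma}_{loc}(\Omega)^m$. Let $\mu\ge0$ be the infimum of $\liminf_kD_O(p_k)$ over all sequences converging to $q$ in $\mathcal P$. By a diagonal argument, there is such a sequence with $D_O(p_k)\to\mu$.

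We apply Lemma 3.1 to each $p_k$. By (2.1) and the Cauchy-Schwarz inequality, there is $p_k'\in\mathcal P$ at distance at most $1/k$ from $p_k$ such that

$$D_O(p_k')\le D_O(p_k)-c_0\int_O\phi(p_k)^2dx+\frac1k\le D_O(p_k)-\frac{c_0}{|O|}D_O(p_k)^2+\frac1k .$$

Since $p_k'\to q$ in $\mathcal P$, we obtain $\mu\le\mu-c_0\mu^2/|O|$, i.e., $\mu=0$. Now (2.1) implies $\|p_k-q\|^2\to D_O(q)$.

Finally, for fixed $k$ the path $t\mapsto q+t(p_k-q)$ is continuous in $\mathcal P$ by the Schauder estimate. By Lemma 2.1 (ii), we can replace $p_k$ by a point of this path in $\mathcal N_\infty$, with $t$ so close to one that both limits are preserved. □

### 3.2 Reproduction of the State by a Small Anisotropy

We call a ball $B\Subset\Omega$ a *coordinate ball* for $q\in Q_\infty$ if there are linear functions $l_{m+1},\dots,l_d$ such that

$$Y:=(u_1(q),\dots,u_m(q),l_{m+1},\dots,l_d)$$

is a diffeomorphism on a neighborhood of $\overline B$.

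**Lemma 3.3.** *Consider finitely many disjoint coordinate balls for $q\in Q_\infty$, and let $O$ be the union of strictly smaller concentric balls. Let $p_k\in Q_\infty$ satisfy $\operatorname{supp}(p_k-q)\subset O$ and $u(p_k)\to u(q)$ in $C^{1,\gamma}_{loc}(\Omega)$. Then, for large $k$, there are continuous symmetric matrix fields $S_k$ with compact support in $\Omega$ such that*

$$u(qI+S_k)=u(p_k),\qquad\|S_k\|_\infty\to0.$$

*Proof.* We write $u=u(q)$, $v=u(p_k)$ and $\sigma=p_k-q$, and $o(1)$ refers to $k\to\infty$. It suffices to construct, for each of the coordinate balls $B$, a continuous symmetric field $S$ with compact support in $B$, such that $\|S\|_\infty=o(1)$ and

$$\operatorname{div}(S\nabla v_i)=\operatorname{div}(\sigma\nabla v_i)\quad\text{in }B,\qquad i=1,\dots,m. \tag{3.4}$$

Indeed, let $S_k$ be the sum of these fields. Then $(S_k-\sigma I)\nabla v_i$ is divergence-free with compact support in $\Omega$, and hence orthogonal to all gradients. So $v$ solves the state equation for $qI+S_k$, which belongs to $\mathcal M$ for large $k$.

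*Step 1: small fluxes.* The fields $r_i:=q\nabla(u_i-v_i)$ are $o(1)$ in $C^\gamma(\overline B)$, and (1.1) gives $\operatorname{div}r_i=\operatorname{div}(\sigma\nabla v_i)$. Fix $\chi\in C_c^\infty(B)$ with $\chi=1$ on $O\cap B$. Then

$$\operatorname{div}(\chi r_i)=\operatorname{div}(\sigma\nabla v_i)+\nabla\chi\cdot r_i\quad\text{in }B,$$

and integration shows that $\nabla\chi\cdot r_i$ has mean value zero. By (B), the fields

$$J_i:=\chi r_i-\mathcal B(\nabla\chi\cdot r_i)$$

are $o(1)$ in $C^\gamma$, are supported in a fixed compact set $K\subset B$, and satisfy $\operatorname{div}J_i=\operatorname{div}(\sigma\nabla v_i)$ in $B$. Since $J_i-\sigma\nabla v_i$ has compact support in $B$, we may test with $v_j$ and obtain

$$\int_BJ_i\cdot\nabla v_j\,dx=\int_B\sigma\nabla v_i\cdot\nabla v_j\,dx=\int_BJ_j\cdot\nabla v_i\,dx,\qquad i,j\le m. \tag{3.5}$$

*Step 2: change of coordinates.* The maps $Y_k:=(v_1,\dots,v_m,l_{m+1},\dots,l_d)$ converge to $Y$ in $C^{1,\gamma}(\overline B)$. For large $k$ they are therefore uniformly bi-Lipschitz diffeomorphisms of $B$ onto their images. Choose a ball $B'$ with $K\subset B'\Subset B$ and let $U:=Y(B')$. For large $k$, the set $Y_k(K)$ lies in a fixed compact subset of $U$, and $U\subset Y_k(B)$ by stability of the degree. The transformed fields

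$$\hat J_i:=\big(|\det DY_k|^{-1}DY_k\,J_i\big)\circ Y_k^{-1},$$

extended by zero, are $o(1)$ in $C^\gamma$. For smooth $\psi$ they satisfy

$$\int\hat J_i\cdot\nabla\psi\,dy=\int_BJ_i\cdot\nabla(\psi\circ Y_k)\,dx. \tag{3.6}$$

We define a $d\times d$ matrix field $P$ by

$$P_{ij}:=(\hat J_i)_j\ \ (i\le m),\qquad P_{ij}:=P_{ji}\ \ (j\le m<i),\qquad P_{ij}:=0\ \ (i,j>m).$$

By (3.5) and (3.6) with $\psi=y_j$, all differences $P_{ij}-P_{ji}$ have mean value zero.

*Step 3: symmetrization.* We use Belinfante's formula (cf. [5]). Let $\eta_{ijl}$ be the $l$-th component of $\mathcal B(P_{ij}-P_{ji})$, where (B) is now applied in $U$. Then $\eta_{ijl}=-\eta_{jil}$. We set

$$\Theta_{ijl}:=\eta_{ijl}-\eta_{ilj}-\eta_{jli},\qquad\hat S_{ij}:=P_{ij}-\frac12\sum_l\partial_l\Theta_{ijl}.$$

The identity $\Theta_{ijl}-\Theta_{jil}=2\eta_{ijl}$ shows that $\hat S$ is symmetric. The identity $\Theta_{ijl}=-\Theta_{ilj}$ shows that corresponding rows of $\hat S$ and $P$ have the same divergence. Moreover, $\hat S$ is continuous, compactly supported in $U$, and uniformly $o(1)$.

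Hence the field

$$S:=|\det DY_k|\;DY_k^{-1}\,(\hat S\circ Y_k)\,DY_k^{-T}$$

is symmetric, continuous, compactly supported in $B$, and uniformly $o(1)$. For $i\le m$, the vector $DY_k^{-T}\nabla v_i$ is the $i$-th unit vector. Thus, for $\psi\in C_c^\infty(Y_k(B))$,

$$\int_BS\nabla v_i\cdot\nabla(\psi\circ Y_k)\,dx=\int\sum_j\hat S_{ij}\partial_j\psi\,dy=\int\hat J_i\cdot\nabla\psi\,dy .$$

By (3.6) this means $\operatorname{div}(S\nabla v_i)=\operatorname{div}J_i$, which is (3.4). □

### 3.3 Approximation by Scalar Parameters

The next lemma is the product construction of Marino and Spagnolo [20], with an estimate of the amplitude.

**Lemma 3.4.** *Let $q\in Q_\infty$ and $\epsilon>0$. If $S$ is a continuous symmetric matrix field on $\overline\Omega$ and $s:=\|S\|_\infty$ is sufficiently small, then $qI+S$ is the H-limit of a sequence $q_n\in Q_\infty$ with $\|q_n-q\|_\infty\le\epsilon$.*

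*Proof.* We may assume that $a+\epsilon<q<b-\epsilon$ on $\overline\Omega$ and $s\le\min\{\epsilon,a/2\}$. Fix $x_0\in\Omega$ and choose orthonormal coordinates in which $A_0:=q(x_0)I+S(x_0)$ is diagonal, with entries $\lambda_j$. Let

$$\lambda:=\max_j\lambda_j,\qquad t_j:=(1-\lambda_j^2/\lambda^2)^{1/2},\qquad k(y):=\lambda\prod_{j=1}^d(1+t_j\sin y_j).$$

The $j$-th factor has arithmetic mean $1$ and harmonic mean $(1-t_j^2)^{1/2}=\lambda_j/\lambda$. The $j$-th cell problem is solved by a function of $y_j$ alone, and its mean flux is $\lambda_j$ times the $j$-th unit vector. Hence $k(n\,\cdot)$ H-converges to $A_0$. Since $|\lambda_j-q(x_0)|\le s$, we have $t_j^2\le8s/a$, and thus

$$|k-q(x_0)|\le C(a,b,d)\sqrt s\le\epsilon/2$$

for small $s$.

Now take a grid on whose cubes the oscillation of $q$ is at most $\epsilon/2$, and freeze $qI+S$ on each cube. By (H), the resulting field lies in the H-closure of the set of scalar functions $q+\sigma$ with $|\sigma|\le\epsilon$. Refining the grid, we see that $qI+S$ lies in this closure, too. Mollification of $\sigma$ preserves the bound and converges almost everywhere, so the closure is unchanged if only smooth $\sigma$ are admitted. □

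**Theorem 3.5.** *Let $m<d$, $q\in\mathcal N_\infty$ and $\epsilon>0$. Then there are $p\in\mathcal N_\infty$ and a sequence $q_n\in Q_\infty$ such that*

$$\|p-q\|\ge\omega(q)-\epsilon,\qquad\|q_n-q\|_\infty\le\epsilon,\qquad u(q_n)\rightharpoonup u(p)\ \text{ in }X.$$

*In particular, $F(q_n)\to F(p)$ if $E$ is compact.*

*Proof.* The set on which $Du(q)$ has rank $m$ is open and of full measure. By the inverse function theorem, each of its points is the center of arbitrarily small coordinate balls. Vitali's covering theorem therefore yields a set $O$ as in Lemma 3.3 with $D_O(q)^{1/2}>\omega(q)-\epsilon$.

Take $p_k$ from Proposition 3.2 and $S_k$ from Lemma 3.3. We fix $k$ so large that $p:=p_k$ satisfies the first inequality and that Lemma 3.4 applies to $S_k$. For the resulting sequence, (H) gives $u(q_n)\rightharpoonup u(qI+S_k)=u(p)$. □

## 4 Convergence Analysis

### 4.1 A Lower Bound for Arbitrary Methods

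**Theorem 4.1 (Non-regularizability).** *Let $m<d$, let $E$ be compact, and let Assumption 1 hold. Let $R$ be a reconstruction method with*

$$R_\delta(F(p))\to p\ \text{ in }L^2(\Omega)\ \text{ as }\delta\to0,\qquad\forall\,p\in\mathcal N_\infty. \tag{4.1}$$

*Then generic $q$ satisfies*

$$\operatorname{err}(R,q)^2\ \ge\ \int_\Omega(q-a)(b-q)\,dx\ >\ 0. \tag{4.2}$$

*In particular, there is no regularization method for $C_{ad}$.*

*Proof.* Let $G_k$ be the set of $q\in Q_{ad}$ for which there are $\delta\in(0,1/k)$ and $z\in Z$ with

$$\|z-F(q)\|_Z<\delta,\qquad\|R_\delta(z)-q\|>\omega(q)-\frac1k .$$

Since $F$ and $\omega$ are continuous, the same $\delta$ and $z$ work in a neighborhood of $q$. Thus $G_k$ is open.

Let $q\in\mathcal N_\infty$ and $\epsilon>0$, and take $p$ and $q_n$ from Theorem 3.5. We set $z:=F(p)$. By (4.1), we can fix $\delta<1/k$ with $\|R_\delta(z)-p\|<\epsilon$. After that, we choose $n$ with $\|z-F(q_n)\|_Z<\delta$. Every $p'$ with $\|p'-p\|<\epsilon$ satisfies

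$$\|p'-q_n\|\ge\omega(q)-(2+|\Omega|^{1/2})\epsilon>\omega(q_n)-\frac1k, \tag{4.3}$$

provided that $\epsilon$ is sufficiently small, depending only on $q$ and $k$. With $p'=R_\delta(z)$ we obtain $q_n\in G_k$.

By (G), generic $q$ belongs to all $G_k$, and then $\operatorname{err}(R,q)\ge\omega(q)$. Finally, the set $\{\omega>0\}$ is open and contains $\mathcal N_\infty$. □

**Remark 1.** The misleading data in this proof are exact data of smooth conductivities. Moreover, a weaker norm such as $L^1$ does not help: if a method converges in measure, then its truncation to $[a,b]$ converges in $L^2$.

### 4.2 Random Noise and Exact Data

The lower bound is not caused by the worst-case noise model. To see this, we describe a reconstruction procedure by the distribution $\pi_n(z)$ of its $n$-th output for exact data $z$. This is a Borel probability measure on $L^2(\Omega)$. We write

$$W(q,\kappa):=\{p'\in L^2(\Omega)\mid\|p'-q\|>\omega(q)-\kappa\}.$$

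**Theorem 4.2.** *Let $m<d$, let $E$ be compact, and let Assumption 1 hold. Suppose that each map $z\mapsto\pi_n(z)$ is continuous with respect to weak convergence of measures, and that $\pi_n(F(p))$ converges weakly to the point mass at $p$ for every $p\in\mathcal N_\infty$. Then generic $q$ satisfies*

$$\limsup_{n\to\infty}\ \pi_n(F(q))\big(W(q,\kappa)\big)=1,\qquad\forall\,\kappa>0.$$

*Proof.* For open $W$, the function $z\mapsto\pi_n(z)(W)$ is lower semicontinuous. Let $G_k$ be the set of $q$ such that $\pi_n(F(q))(W(q,1/k))>1-1/k$ for some $n\ge k$. If $q\in G_k$, this inequality also holds for $W(q,\kappa)$ with some $\kappa<1/k$. Since $W(q,\kappa)\subset W(q',1/k)$ for $q'$ near $q$, the set $G_k$ is open.

Let $q\in\mathcal N_\infty$, let $\epsilon$ be small, and take $p$ and $(q_j)$ from Theorem 3.5. Fix $n\ge k$ such that the open ball of radius $\epsilon$ around $p$ has measure greater than $1-1/k$ under $\pi_n(F(p))$. The same holds under $\pi_n(F(q_j))$ for large $j$. By (4.3), this ball lies in $W(q_j,1/k)$. Thus $q_j\in G_k$, and (G) completes the proof. □

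For example, let $E$ be the embedding into $L^2(\Omega)^m$, and suppose that one observes

$$\big(x_l,\ u(q)(x_l)+\xi_l\big),\qquad l=1,\dots,n,$$

with independent uniformly distributed points $x_l$ and independent standard Gaussian errors $\xi_l$. The Kullback-Leibler divergence between the sample distributions for $z$ and $z'$ is $n\|z-z'\|_Z^2/(2|\Omega|)$. By Pinsker's inequality, the distribution of any measurable estimator is continuous in $z$. Hence, for $m<d$ and under Assumption 1, no estimator is $L^2$-consistent for all continuous conductivities.

Taking point masses for $\pi_n$, we also see that no sequence of continuous maps $Z\to L^2(\Omega)$ recovers all continuous conductivities from exact data.

### 4.3 A Method with Optimal Asymptotic Error

We now show that (4.2) is sharp and that the condition $m<d$ is needed. Smoothing the data and then minimizing an equation error is a well-known approach (cf. [18, 27] for related methods). Our purpose here is the error bound (4.4).

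**Method 1 (Two-Step Equation Error Method).** Let $\theta(\delta)>0$ be given, with $\theta(\delta)\to0$ as $\delta\to0$. For $z\in Z$ compute

$$v^\delta:=(E^*E+\delta I)^{-1}E^*z\in X,$$

and let $\varrho(p):=\|e(v^\delta,p)-\bar f\|_{(V^*)^m}$. Then $R_\delta(z)$ is the element of minimal $L^2$-norm in

$$\{p\in Q_{ad}\mid\varrho(p)\le\inf\nolimits_{Q_{ad}}\varrho+\theta(\delta)\}.$$

This set is nonempty, closed and convex, so the method is well-defined.

**Theorem 4.3 (Convergence).** *Let $E$ be injective and let $m$ be arbitrary. Then Method 1 satisfies*

$$\operatorname{err}(R,q)^2\le\int_{\{\operatorname{rank}Du(q)<d\}}(q-a)(b-q)\,dx \tag{4.4}$$

*for every identifiable $q\in Q_{ad}$. Moreover, $\theta$ can be chosen such that $\operatorname{err}(R,q)=0$ for every identifiable $q$ that is Hölder continuous on $\overline\Omega$ or of bounded variation.*

*Proof.* Let $u=u(q)$ and $\|z-Eu\|_Z\le\delta$. The standard estimate for linear Tikhonov regularization (cf. [12]) gives

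$$\|v^\delta-u\|_X\le\rho_\delta(u):=\|\delta(E^*E+\delta I)^{-1}u\|_X+\tfrac12\sqrt\delta .$$

Since $E$ is injective, $\rho_\delta\to0$ uniformly on compact subsets of $X$. We have $\varrho(q)\le b\rho_\delta(u)$, and hence $q^\delta:=R_\delta(z)$ satisfies

$$\|e(u,q^\delta)-\bar f\|_{(V^*)^m}\le2b\rho_\delta(u)+\theta(\delta)\to0. \tag{4.5}$$

Consider any sequence $\delta_n\to0$ with admissible data and reconstructions $q_n$. By (4.5), every weak accumulation point $p$ of $q_n$ satisfies $u(p)=u$. Identifiability implies $\sigma_n:=q_n-q\rightharpoonup0$. For $\Omega_0:=\{\operatorname{rank}Du<d\}$, the identity (2.1) yields

$$\limsup_n\|\sigma_n\|^2_{L^2(\Omega_0)}\le D_{\Omega_0}(q).$$

On the complement we use a compensated compactness argument (cf. [25]). Extend $\sigma_n$ by zero, solve $\Delta\psi_n=\sigma_n$ with zero boundary values on a ball containing $\overline\Omega$, and set $w_n:=\nabla\psi_n$. Then $w_n\rightharpoonup0$ in $H^1$ and $w_n\to0$ in $L^2$. Let $\Gamma$ be any weak accumulation point in $L^2$ of the bounded sequence $\sigma_nDw_n$. For $c\in C_c^\infty(\Omega)^d$, (4.5) gives, along the corresponding subsequence,

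$$0=\lim_n\int_\Omega\sigma_n\nabla u_i\cdot\nabla(c\cdot w_n)\,dx=\int_\Omega c\cdot\Gamma\nabla u_i\,dx .$$

Thus $\Gamma\nabla u_i=0$ almost everywhere for all $i$, so that $\Gamma=0$ on $\Omega\setminus\Omega_0$. Since $\operatorname{tr}(\sigma_nDw_n)=\sigma_n^2$, it follows that $\sigma_n\to0$ in $L^2(\Omega\setminus\Omega_0)$. This proves (4.4).

The Hölder continuous and the $BV$ elements of $Q_{ad}$ are contained in the union of an increasing sequence of compact sets $K_j\subset Q_{ad}$. The sets $u(K_j)$ are compact in $X$. We can therefore choose $\delta_j\downarrow0$ such that $b\rho_\delta\le1/j$ on $u(K_j)$ for $\delta\le\delta_j$, and we set $\theta:=1/j$ on $(\delta_{j+1},\delta_j]$. If $q\in\bigcup_jK_j$, then $\varrho(q)\le\theta(\delta)$ for small $\delta$, and so $\|q^\delta\|\le\|q\|$. Together with weak convergence, this implies strong convergence. □

**Remark 2.** If $E$ is the identity on $X$, then $\rho_\delta(u)=\mathcal O(\sqrt\delta)$. With $\theta=\delta^{1/4}$, the last argument then applies to every identifiable $q$. In view of Section 5, the compactness of $E$ cannot be omitted in Theorem 4.1. That theorem does cover observations in $H^s(\Omega)^m$ for every $s<1$.

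## 5 Application to Dirichlet and Neumann Problems

It remains to show that Theorem 4.1 is not a consequence of non-uniqueness. The two auxiliary lemmas below use transport and stream function arguments of a classical type (cf. [1, 6, 24]). We give proofs because the competing parameter is only bounded and measurable.

### 5.1 Homogeneous Dirichlet Conditions

Let $g_i=0$ for all $i$. Assumption 1 can then be satisfied on every domain and for every $m$. To see this, take a constant $q\in(a,b)$ and $\psi\in C_c^\infty(\Omega)^m$ such that $D\psi$ has maximal rank on some ball. Let $f_i$ be polynomials close to $-q\Delta\psi_i$ in $L^2$. Then $Du(q)$ has maximal rank on a set of positive measure, and hence almost everywhere, because $u(q)$ is analytic.

**Lemma 5.1.** *For homogeneous Dirichlet conditions, every $q\in\mathcal N_\infty$ is identifiable. Under Assumption 1, generic $q$ is identifiable.*

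*Proof.* Let $q\in\mathcal N_\infty$, $u(p)=u(q)=u$ and $\sigma:=p-q$. Then $\operatorname{div}(\sigma\nabla u_i)=0$. The field $\nabla u_i$ is smooth in $\Omega$, so bounded solutions of this transport equation are renormalized (cf. [11]). In particular, $\operatorname{div}(|\sigma|\nabla u_i)=0$. Testing with $u_i\in H_0^1(\Omega)$ gives $\int|\sigma||\nabla u_i|^2dx=0$ for all $i$, and therefore $\sigma=0$.

Let $M_k$ be the set of $q$ for which there is $p\in Q_{ad}$ with $u(p)=u(q)$ and $d_w(p,q)\ge1/k$. Suppose that $q_n\in M_k$ converges to $q$. A subsequence of the associated $p_n$ converges weakly to some $p$. Since $u(q_n)\to u(q)$ strongly in $X$, we can pass to the limit in $e(u(q_n),p_n)=\bar f$, which gives $u(p)=u(q)$. Thus $M_k$ is closed. It does not meet $\mathcal N_\infty$, and (G) applies to the complements. □

**Theorem 5.2.** *Consider homogeneous Dirichlet conditions, let $E$ be compact and injective, and let Assumption 1 hold. Then a regularization method for the class of identifiable parameters in $\mathcal N$ exists if and only if $m\ge d$.*

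*If $m<d$, every method satisfying (4.1) has $\operatorname{err}(R,q)\ge\omega(q)$ for generic $q$, and Method 1, with $\theta$ as in Theorem 4.3, satisfies (4.1) and attains equality for generic $q$.*

*Proof.* For $m\ge d$ and $q\in\mathcal N$, the right-hand side of (4.4) vanishes. Now let $m<d$. By Lemmas 2.1 and 5.1, the class contains $\mathcal N_\infty$ as well as generic $q$. A regularization method for it would therefore contradict Theorem 4.1. By Lemma 5.1 and Theorem 4.3, Method 1 satisfies (4.1), and equality follows from (4.2) and (4.4). □

**Remark 3.** The Galerkin LMSQP-method, with any rule for the starting value, the meshes, the penalty parameters and the stopping index in terms of $\delta$ and $z$, is a reconstruction method in our sense. By Theorem 5.2, the convergence result [7, Theorem 3.3] cannot be extended to $L^2$-convergence for all identifiable continuous conductivities with one state observed in $L^2$. Since $b-a$ may be arbitrarily small, this also excludes a result that is local in the maximum norm.

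Theorem 4.1 applies as well to the particular inhomogeneous data of [7, Example 7.2], for any $a<1<b$. There the source is smooth, and the state $\cos(3\pi|x|/2)$ for $q\equiv1$ has a nonzero gradient almost everywhere. We do not claim generic identifiability for those data.

### 5.2 A Planar Neumann Problem

Let $\Omega\subset\mathbb R^2$ be simply connected and $m=1$. We consider

$$\operatorname{div}(q\nabla u)=0\ \text{ in }\Omega,\qquad q\partial_\nu u=j\ \text{ on }\partial\Omega,\qquad\int_\Omega u\,dx=0, \tag{5.1}$$

with $0\ne j\in H^{-1/2}(\partial\Omega)$ and $\langle j,1\rangle=0$.

**Lemma 5.3.** *For problem (5.1), every $q\in Q_{ad}$ is non-degenerate and identifiable.*

*Proof.* Let $u=u(q)$ and $\nabla^\perp:=(-\partial_2,\partial_1)$, and choose $v\in H^1(\Omega)$ with $\nabla v=q\nabla^\perp u$. The map $\Phi=(u,v)$ is nonconstant and quasiregular, since $\det D\Phi=q|\nabla u|^2$ and $|D\Phi|^2=(1+q^2)|\nabla u|^2$. Such a map has a positive Jacobian almost everywhere. Outside a discrete set it is locally a quasiconformal homeomorphism, which preserves null sets and $H^1_{loc}$ (cf. [3, Chapters 3 and 5]). In particular, $q\in\mathcal N$.

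Now let $u(p)=u$. The field $(p-q)\nabla u$ is divergence-free with zero normal trace, so there is $w\in H_0^1(\Omega)$ with

$$\nabla w=(p-q)\nabla^\perp u=\frac{p-q}q\nabla v.$$

In the local coordinates $\Phi$, the function $w$ does not depend on the first variable. Hence locally $w=\psi(v)$, with $\psi$ Lipschitz continuous and $\psi'(v)=(p-q)/q$. If $\Psi'=|\psi'|$, then $|p-q|\nabla^\perp u=\nabla\Psi(v)$. Therefore $\operatorname{div}(|p-q|\nabla u)=0$ outside a discrete set, and thus in $\Omega$, since points have zero capacity.

We test this equation with $\arctan(u)\min\{|w|,1\}\in H_0^1(\Omega)$. Using $\nabla u\cdot\nabla w=0$, we obtain

$$\int_\Omega|p-q|\,\frac{|\nabla u|^2}{1+u^2}\,\min\{|w|,1\}\,dx=0 .$$

So $\nabla w=0$ almost everywhere on $\{w\ne0\}$. The same holds on $\{w=0\}$ for every Sobolev function, and we conclude that $p=q$. □

**Theorem 5.4.** *For problem (5.1), the map $q\mapsto u(q)$ is continuous and injective from the closed, bounded and convex set $Q_{ad}\subset L^2(\Omega)$ to $L^2(\Omega)$. Nevertheless, for data in $L^2(\Omega)$ there is no regularization method for $Q_{ad}$, and not even for $C_{ad}$.*

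*Proof.* Lemmas 2.1 and 5.3 give continuity, injectivity and Assumption 1. Since $m=1<2=d$, Theorem 4.1 applies. □

## 6 Conclusions and Outlook

For fewer than $d$ non-degenerate experiments and a compact observation operator, we have shown that pointwise bounds and continuity of the conductivity do not suffice for any regularization method. Additional information of the kind used in the existing convergence theory is therefore required by the problem itself. For homogeneous Dirichlet conditions and injective observations, we have determined the smallest generic asymptotic error of methods that recover smooth conductivities. In the same setting, $d$ experiments remove the obstruction for identifiable non-degenerate parameters.

Our notion of genericity is topological, and the results make no statement about almost every parameter under a given prior distribution. For $m\ge d$ and parameters whose gradients fail to span $\mathbb R^d$ on a set of positive measure, we have only the upper bound (4.4). It would also be interesting to find the corresponding thresholds for elasticity and for transient equations, where a single experiment can produce gradients in several directions.
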